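\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}

\title{The exact degeneracy threshold for ERGMs built from\\ an arbitrary function of the degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limiting log normalizing constant is computed for the sparse exponential random graph model with statistic $\sum_v f(d_v)$, with no assumption on $f$. A necessary and sufficient condition for its finiteness is given, which locates the onset of degeneracy exactly. Below the threshold the normalizing constant is found up to a factor $1+o(1)$, together with the probabilities of coexisting phases. For a family of models at the threshold, the critical window is determined and the average degree is shown to be of order $\sqrt n$. These results follow from a one dimensional approximation of the model which is uniform in $f$ and in the edge density.
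\end{abstract}

\section{Introduction}

Exponential random graph models (ERGMs) are easy to specify, but a plausible specification may produce graphs which are nearly empty or nearly complete. This failure is called degeneracy \cite{H}, and damped statistics such as the alternating $k$-star were designed to avoid it \cite{SPRH}.

Mukherjee \cite{Muk} explained their success by studying sparse ERGMs with a statistic $\sum_v f(d_v)$, where $d_v$ is the degree of vertex $v$. His main theorem gives the log normalizing constant up to $o(n)$, and the possible limits of the degree distribution, when $|f(i)|=o(i\log i)$ or $f$ is non-increasing. He suggested that the one sided condition $\limsup f(i)/(i\log i)=0$ might be enough, and left growth of order $i\log i$ untreated.

Here the assumptions on $f$ are removed altogether. Degeneracy sets in when $f(i)$ reaches $\frac12\log i!$, and at that rate of growth it depends on the edge parameter.

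\subsection{Outline of the paper}

Section \ref{sec:model} defines the model and reviews earlier work. The results are stated in Sections \ref{sec:main} and \ref{sec:est}, and applied to three families in Section \ref{sec:ex}. Section \ref{sec:proofs} contains the proofs. The main external input is the enumeration of nearly regular graphs by degree sequence \cite{LW,MW90,MW91}. The main new step is Lemma \ref{lem:loc}, which shows that the graphs outside the range of this enumeration are negligible for every $f$.

\subsection{Examples and earlier work}\label{sec:model}

\begin{defn}
For a simple graph $G$ on $\{1,\dots,n\}$, write $E(G)$ for its number of edges, $d_v(G)$ for its degrees and $\mu_n^G:=\frac1n\sum_v\delta_{d_v(G)}$. Put $D:=n-1$ and $N:=\binom n2$. For $p\in(0,1)$ and $f:\N_0\to\R$ let
\[
\Q_{n,p,f}(G):=p^{E(G)}(1-p)^{N-E(G)}\exp\Big\{\sum_{v=1}^nf(d_v(G))-Z_n(p,f)\Big\},
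\]
where $Z_n(p,f)$ is the log normalizing constant. The model of \cite{Muk} is the case $p=\beta/n$, with $\beta>0$ and $f$ fixed.
\end{defn}

The geometrically weighted degree and the alternating $k$-star correspond to functions $f$ of at most linear growth, and are covered by \cite[Theorem 1.4]{Muk}. So are star counts with a negative coefficient. Liu, Liu and Lu \cite{LLL} have recently obtained free energies and normal approximations for the penalized two-star model, allowing also a triangle term and a growing mean degree. None of these results covers $f(i)=\theta i\log i$ with $\theta>0$. That statistic was studied in \cite{PDFV}, by simulation and heuristic arguments, with the number of edges held fixed.

Before \cite{Muk}, Grimmett and Janson \cite{GJ} had proved the analogous theorem for $G(n,\beta/n)$ conditioned to have all degrees in a fixed set. The function $\Phi$ below is the weighted form of one they use. It also arises from the Gaussian integral representation of degree weighted multigraphs, for which see \cite{So}. Neither \cite{GJ} nor \cite{Muk} decides between several maximizers (see \cite[Remark 2.2]{GJ}). For dense star models, a scalar variational formula with error $o(n^2)$ is due to Chatterjee and Diaconis \cite{CD}. For $f=0$, the description of the degrees as a mixture of almost independent variables is due to McKay and Wormald \cite{MW97}, and was completed in \cite{LW}.

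\subsection{Statement of main results}\label{sec:main}

\begin{defn}
For $f:\N_0\to\R$, $\beta>0$ and $u\ge0$ set
\[
\phi(u):=\sum_{i\ge0}\frac{e^{f(i)}u^i}{i!},\qquad
\Phi(u):=\log\phi(u)-\frac{u^2}{2\beta}-\frac\beta2,\qquad
J(\beta,f):=\sup_{u\ge0}\Phi(u),
\]
where the value $+\infty$ is allowed. If $\phi(u)<\infty$, let $\sigma_u$ be the law on $\N_0$ given by $\sigma_u(i):=e^{f(i)}u^i/(i!\,\phi(u))$. Define $\beta_c(f)\in[0,\infty]$ by
\[
\frac1{\beta_c(f)}:=\limsup_{i\to\infty}\Big(\frac{e^{2f(i)}}{i!}\Big)^{1/i}.
\]
We write $\mu[\psi]$ for the mean of a function $\psi$ under a law $\mu$.
\end{defn}

\begin{thm}\label{thm:main}
Let $f:\N_0\to\R$ and $\beta>0$ be arbitrary, and let $G$ have law $\Q_{n,\beta/n,f}$.
\begin{enumerate}
\item[(a)] $\frac1nZ_n(\beta/n,f)\to J(\beta,f)\in(-\infty,\infty]$.

\item[(b)] $J(\beta,f)$ is finite if and only if
\begin{equation}\label{eq:crit}
\sup_{k\ge1}\ \frac1{\sqrt k}\sum_{k^2\le i<(k+1)^2}e^{f(i)}\sqrt{\frac{\beta^i}{i!}}<\infty .
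\end{equation}
If $\beta>\beta_c(f)$, then $J(\beta,f)=\infty$. If $\beta<\beta_c(f)$, then
\begin{equation}\label{eq:gap}
\limsup_{u\to\infty}\Phi(u)<J(\beta,f)<\infty .
\end{equation}

\item[(c)] If the supremum $J(\beta,f)$ is infinite or is not attained, then $E(G)/n\to\infty$ in probability.

\item[(d)] Suppose \eqref{eq:gap} holds. Then $\Phi$ has finitely many maximizers $u_j$, all positive, and $\sigma_{u_j}$ has mean $\lambda_j:=u_j^2/\beta$. Let $v_j$ be its variance. Define $c_j>0$ and $\ell_j\in\N$ by $\Phi(u_j)-\Phi(u)\sim c_j(u-u_j)^{2\ell_j}$ as $u\to u_j$, and let $\ell:=\max_j\ell_j$. Put $A_j:=0$ if $\ell_j<\ell$, and otherwise
\[
A_j:=\frac{\Gamma(\frac1{2\ell})}{\ell\sqrt{2\pi\beta}\;c_j^{1/(2\ell)}}
\exp\Big\{\frac14\Big(1-\frac{v_j^2}{\lambda_j^2}+2\beta-2v_j-(\lambda_j-\beta)^2\Big)\Big\}.
\]
Then
\[
Z_n(\beta/n,f)=nJ(\beta,f)+\frac{\ell-1}{2\ell}\log n+\log\sum_jA_j+o(1).
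\]
Moreover, if $I$ is a random index with $\P(I=j)\propto A_j$, then $\mu_n^G[\psi]\to\sigma_{u_I}[\psi]$ in law, jointly for any finite set of functions $\psi$ of at most exponential growth.
\end{enumerate}
\end{thm}

\begin{remark}
The limit in \cite{Muk} is written as $\sup_u\Psi(u)$, where
\[
\Psi(u)=\log\phi(u)-m\log u+\frac m2\log(m\beta)-\frac{m+\beta}2
\]
and $m$ is the mean of $\sigma_u$. The two formulas agree when $\phi$ is entire, because $\Phi(u)\le\Psi(u)\le\Phi(\sqrt{m\beta})$. The first inequality is $m\log(m/\lambda)-m+\lambda\ge0$ with $\lambda=u^2/\beta$. The second is the convexity of $\log\phi$ in $\log u$. Compare \cite[Theorem 4.3]{GJ}.
\end{remark}

The next corollary confirms the suggestion in \cite{Muk}, with $0$ replaced by the best possible constant. It also shows that the sufficient condition given there for non-degeneracy at all parameter values is necessary.

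\begin{cor}\label{cor:half}
Let $\gamma:=\limsup_{i}f(i)/(i\log i)$ and $\beta>0$.
\begin{enumerate}
\item[(a)] If $\gamma<\frac12$, then Theorem \ref{thm:main}(d) applies. If $\gamma>\frac12$, then $Z_n(\beta/n,f)/n\to\infty$, and $E(G)/n\to\infty$ in probability.
\item[(b)] $E(G)/n$ is tight under $\Q_{n,\beta/n,\theta f}$ for every $\theta\in\R$ if and only if $|f(i)|=o(i\log i)$.
\end{enumerate}
\end{cor}

At and beyond the threshold the graph need not be sparse. We therefore deduce Theorem \ref{thm:main} from a result in which $p$ and $f$ may vary freely with $n$.

\begin{defn}
Let $b_q$ be the mass function of the Binomial$(D,q)$ law. For $t\in[0,\pi/2]$ set
\[
F(t):=\sum_{i=0}^De^{f(i)}\sqrt{b_p(i)\,b_{\sin^2t}(i)},\qquad J_n(p,f):=\max_t\log F(t).
\]
Let $\pi_t$ be the law on $\{0,\dots,D\}$ proportional to the terms of this sum. For $0<t<\pi/2$ put
\[
r_t:=\sum_i(-1)^i\pi_t(i),\qquad
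\rho_t:=\frac{\operatorname{Var}(\pi_t)}{D\sin^2t\cos^2t},\qquad
\Lambda_n(t):=F(t)^n(1+r_t^n)\,e^{(1-\rho_t^2)/4}.
\]
Finally, let $\nu_n$ be the law on $[0,\pi/2]$ with density proportional to $F^n$.
\end{defn}

\begin{thm}\label{thm:unif}
\begin{enumerate}
\item[(a)] There are absolute constants $C,n_0$ such that for all $n\ge n_0$, all $p\in(0,1)$ and all $f$,
\[
Z_n(p,f)\le nJ_n(p,f)+\log n+C.
\]
If $n$ is even, then also $Z_n(p,f)\ge nJ_n(p,f)-C$.

\item[(b)] Let $p$ and $f$ depend on $n$ in any way such that
\begin{equation}\label{eq:hyp}
\nu_n\Big\{t:D\sin^2t\cos^2t<\frac1{\log n}\Big\}\to0,\qquad
\liminf_{n\to\infty}\int(1+r_t^n)\,\nu_n(dt)>0 .
\end{equation}
Then
\[
e^{Z_n(p,f)}=(1+o(1))\frac n{\sqrt{2\pi}}\int_0^{\pi/2}\Lambda_n(t)\,dt .
\]
Further, draw $T$ with density proportional to $\Lambda_n$, and then draw $n$ independent variables from $\pi_T$, conditioned to have an even sum. The resulting vector is within total variation distance $o(1)$ of the degree sequence under $\Q_{n,p,f}$.
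\end{enumerate}
\end{thm}

\begin{remark}
The first condition in \eqref{eq:hyp} excludes graphs which are almost empty or almost complete. The second is automatic along even $n$. Some restriction on parity is unavoidable: if $n$ is odd and $f(i)\to-\infty$ for all even $i$, then $Z_n\to-\infty$ while $J_n$ stays bounded. Section \ref{sec:cw} shows that the error in (a) can be of order $\log n$.
\end{remark}

\subsection{Identifiability and estimating parameters}\label{sec:est}

Let $h_i(G)$ be the number of vertices of degree $i$. As explained in \cite{Muk}, only the combinations $f(i)-f(0)+\frac i2\log\beta$ are asymptotically identifiable. The estimator below is the one shown to be consistent in \cite[Theorem 1.11]{Muk} when $|f(i)|=o(i\log i)$. It attains the parametric rate at every point below the threshold, including points of phase transition.

\begin{cor}\label{cor:est}
Under \eqref{eq:gap}, for each fixed $i$,
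\[
\log\frac{i!\,h_i(G)}{h_0(G)}-\frac i2\log\frac{2E(G)}n=f(i)-f(0)+\frac i2\log\beta+O_P(n^{-1/2}).
\]
\end{cor}

\subsection{Scope for future work}

Parts (c) and (d) of Theorem \ref{thm:main} leave the number of edges undecided in one case, namely when the maximum of $\Phi$ is attained and is also approached as $u\to\infty$. This can happen only at $\beta=\beta_c(f)$. It would also be useful to have a form of Theorem \ref{thm:unif} for directed graphs.

\section{Some examples}\label{sec:ex}

From now on $P_\lambda$ denotes the Poisson$(\lambda)$ mass function. With $\lambda=u^2/\beta$ we have
\begin{equation}\label{eq:hell}
e^{\Phi(u)}=\sum_{i\ge0}e^{f(i)}\sqrt{P_\beta(i)P_\lambda(i)} .
\end{equation}

\subsection{The $i\log i$ model}

Take $f(i)=\theta i\log i$. Then $\beta_c$ equals $\infty$, $1/e$ or $0$ according as $\theta<\frac12$, $\theta=\frac12$ or $\theta>\frac12$. At the boundary point $(\theta,\beta)=(\frac12,\frac1e)$, formula \eqref{eq:hell} reads
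\[
e^{\Phi(u)+\beta/2}=\sum_i\sqrt{P_i(i)P_\lambda(i)}.
\]
This tends to $\sqrt2$ as $\lambda\to\infty$, by Stirling's formula and Lemma \ref{lem:poi}(b). At $\lambda=2$ its first eight terms already add up to more than $1.43$, so \eqref{eq:gap} holds. Thus $E(G)/n$ is tight exactly when $\theta<\frac12$, or $\theta=\frac12$ and $\beta\le1/e$. In all other cases it diverges.

This example also shows that the growth hypothesis of \cite[Theorem 1.7(b)]{Muk}, which concludes that the graph is complete, has to be placed on $\theta f$ rather than on $f$.

\subsection{A model with a critical window}

Fix $\alpha>0$ and take
\begin{equation}\label{eq:fam}
f(i)=\tfrac12\log i!+(\alpha-\tfrac14)\log(1+i).
\end{equation}
Here $\beta_c=1$, so the average degree is bounded for $\beta<1$. The next result describes the passage to dense graphs.

\begin{prop}\label{prop:window}
Let $G$ have law $\Q_{n,p,f}$ with $f$ as in \eqref{eq:fam}.
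\begin{enumerate}
\item[(a)] Suppose $np=1+(s+o(1))/\sqrt n$ with $s\in\R$, and let $L(s):=\max_{x>0}\{\alpha\log x+\frac{sx}2-\frac{x^2}4\}$. Then
\[
\frac{Z_n(p,f)}n=\frac\alpha2\log n+L(s)+\frac{\log(8\pi)}4-\frac12+o(1),\qquad
\frac{2E(G)}{n^{3/2}}\stackrel p\to\frac{s+\sqrt{s^2+8\alpha}}2 .
\]
\item[(b)] If $np\to\beta>1$, then $Z_n(p,f)/N\to\log\beta-1+1/\beta$ and $E(G)/N\stackrel p\to1-1/\beta$.
\end{enumerate}
\end{prop}

\subsection{A model with two phases}\label{sec:cw}

Take $\beta=1$, $a>b>0$, and $e^{f(i)}=\frac12\{e^{-ab}(a+b)^i+e^{ab}(a-b)^i\}$. This $f$ grows linearly, so it is covered by \cite{Muk}. We have
\[
\Phi(u)=\log\cosh\big(b(u-a)\big)-\tfrac12(u-a)^2+\tfrac12(a^2-1).
\]
For $b=1$ the only maximizer is $a$, and $\ell=2$. Hence $Z_n=\frac12(a^2-1)n+\frac14\log n+O(1)$, whereas $nJ_n=\frac12(a^2-1)n+O(1)$ by \eqref{eq:exp} below. For $b>1$ the maximizers are $a\pm x$, where $x>0$ solves $x=b\tanh(bx)$. Both have $\ell_j=1$, so both phases occur, with the positive limiting probabilities given in Theorem \ref{thm:main}(d).

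\section{Proofs of main results}\label{sec:proofs}

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line. They are absolute in Lemmas \ref{lem:enum}--\ref{lem:iid} and in the proof of Theorem \ref{thm:unif}(a). Elsewhere they may depend on the fixed parameters.

\begin{defn}
For $\bd\in\{0,\dots,D\}^n$ let $g(\bd)$ be the number of graphs with degree sequence $\bd$. Let $\bar d$ be the average of its entries, and $d_*:=\min(\bar d,D-\bar d)$. Call $\bd$ \emph{even} if $\sum_vd_v=2m$ with $m$ an integer. In that case put $\hat q:=m/N$ and
\[
\tilde g(\bd):=\frac{\binom Nm}{\binom{2N}{2m}}\prod_v\binom D{d_v},\qquad
g_0(\bd):=\hat q^{\,m}(1-\hat q)^{N-m}\prod_v\binom D{d_v},\qquad
\hat\rho:=\frac{\sum_v(d_v-\bar d)^2}{D^2\hat q(1-\hat q)},
\]
the last one for $0<m<N$.
\end{defn}

Stirling's formula gives $cg_0\le\tilde g\le Cg_0$ for all $0\le m\le N$. We use two published enumeration results.

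\begin{thm}\label{thm:enum}
Let $\bd=\bd(n)$ be even.
\begin{enumerate}
\item[(a)] \emph{(\cite[Conjecture 1.2, (1.2) and Corollary 1.5]{LW}, completing \cite{MW90,MW91}.)} There is an absolute $\eps_0>0$ such that, if $nd_*\to\infty$ and $\max_v|d_v-\bar d|=o(n^{\eps_0}\sqrt{d_*})$, then $g(\bd)\sim\tilde g(\bd)e^{(1-\hat\rho^2)/4}$.
\item[(b)] \emph{(\cite{BC,McK}.)} If $\max_vd_v=O(1)$ and $m\to\infty$, then $g(\bd)\sim e^{-a-a^2}(2m-1)!!/\prod_vd_v!$, where $a:=\sum_vd_v(d_v-1)/(4m)$.
\end{enumerate}
\end{thm}

We may assume $\eps_0\le1/10$, and we set $\eps:=\eps_0/6$. Call $\bd$, or a graph with degree sequence $\bd$, \emph{narrow} if
\[
\max_v|d_v-\bar d|\le n^{3\eps}\sqrt{1+d_*}.
\]

\begin{lem}\label{lem:enum}
Every even narrow $\bd$ satisfies $g(\bd)\le C\tilde g(\bd)$. If also $d_*\ge n^{-3\eps}$, then the formula of Theorem \ref{thm:enum}(a) holds, uniformly in $\bd$.
\end{lem}

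Adding a constant to $f$ adds the same constant to $Z_n/n$ and to $J_n$. So in the next three lemmas, and in the proof of Theorem \ref{thm:unif}, we assume that $\max_tF(t)=1$. Put
\[
w(i):=e^{f(i)}p^{i/2}(1-p)^{(D-i)/2},\qquad
\chi_t(i):=\sin^it\,\cos^{D-i}t,\qquad
W(G):=\prod_vw(d_v(G)),
\]
and call $W(G)$ the weight of $G$. Then
\[
e^{Z_n}=\sum_GW(G),\qquad F(t)=\sum_i\binom Diw(i)\chi_t(i).
\]
Complementation of graphs replaces $w(i)$ by $w(D-i)$ and $t$ by $\pi/2-t$. It preserves evenness and narrowness, so it lets us assume that a given angle is at most $\pi/4$.

For $t_1,\dots,t_D\in[0,\pi/2]$ define the symmetric function
\[
M(t_1,\dots,t_D):=\sum_{x\in\{0,1\}^D}w(x_1+\dots+x_D)\prod_{j=1}^D(\sin t_j)^{x_j}(\cos t_j)^{1-x_j},
\]
so that $M(t,\dots,t)=F(t)$. The inequality $M\le1$ is a case of Banach's theorem on symmetric multilinear forms \cite{Ba}. We need a stable version of it.

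\begin{lem}\label{lem:stab}
For $k\le D/2$ and $s,t_1,\dots,t_k\in[0,\pi/2]$,
\[
M(t_1,\dots,t_k,s,\dots,s)\le\max\Big\{\frac12,\ 1-\frac1{90}\sum_{j=1}^k(t_j-s)^2\Big\}.
\]
\end{lem}

\begin{lem}\label{lem:loc}
The graphs which are not narrow have total weight at most $e^{-n^\eps}$.
\end{lem}

\begin{lem}\label{lem:iid}
Suppose $F(t)^n\ge n^{-3}$ and $D\min(\sin^2t,\cos^2t)\ge n^{-\eps}$. Then $\rho_t\le C$. With probability $1-o(1)$, a sample $\bd$ from $\pi_t^{\otimes n}$ is narrow and, if it is even, satisfies
\[
g(\bd)/\tilde g(\bd)=e^{(1-\rho_t^2)/4}+o(1).
\]
Both error terms are uniform in $w$ and $t$.
\end{lem}

The last lemma links $F$ to $\Phi$. It does not assume that $\max F=1$.

\begin{lem}\label{lem:poi}
\begin{enumerate}
\item[(a)] For all $q\in[0,1]$ and $i\le D$ we have $b_q(i)\le\omega_iP_{Dq}(i)$, where $\omega_i\le C\sqrt n$ does not depend on $q$, and $\omega_i=1+o(1)$ uniformly for $i\le n^{2/3}$.
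\item[(b)] For $\lambda>0$ and $i\ge0$,
\[
ce^{-(i-\lambda)^2/\lambda}\le\sqrt{1+i}\,P_\lambda(i)\le Ce^{-(\sqrt i-\sqrt\lambda)^2}.
\]
The sum $\sum_i(1+i)^{-1/4}\sqrt{P_\lambda(i)}$ is bounded in $\lambda$ and tends to $(8\pi)^{1/4}$ as $\lambda\to\infty$.
\item[(c)] If $np=\beta+O(1/n)$, then $b_p(i)b_q(i)\le(1+o(1))P_\beta(i)P_{Dq}(i)$ uniformly in $i$ and $q$. Also $J_n(p,f)\to J(\beta,f)$ for every fixed $f$.
\end{enumerate}
\end{lem}

\subsection{Proofs of Theorem \ref{thm:unif}, Theorem \ref{thm:main} and Corollary \ref{cor:half}}

The lemmas are assumed here and proved in Section \ref{sec:lemmas}.

\begin{proof}[Proof of Theorem \ref{thm:unif}]
The beta integral gives
\[
\frac{\binom Nm}{\binom{2N}{2m}}=\kappa_n\int_0^{\pi/2}\sin^{2m}t\,\cos^{2N-2m}t\,dt,\qquad
\kappa_n:=\frac{2\cdot4^N}{\pi\binom{2N}N}\sim\frac{2n}{\sqrt{2\pi}} .
\]
Hence for every even $\bd$,
\begin{equation}\label{eq:mix}
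\tilde g(\bd)\prod_vw(d_v)=\kappa_n\int_0^{\pi/2}F(t)^n\,\pi_t^{\otimes n}(\bd)\,dt .
\end{equation}
Note that a sample from $\pi_t^{\otimes n}$ is even with probability $(1+r_t^n)/2$.

We also record a bound on generating functions. Let $X$ have law $\pi_t$, and let $q=\sin^2t<1$. For $z>0$ define $t'$ by $\tan t'=z\tan t$. Then $z^i\chi_t(i)=(1-q+qz^2)^{D/2}\chi_{t'}(i)$, and $F(t')\le1$ gives
\begin{equation}\label{eq:pgf}
\E z^X\le F(t)^{-1}(1-q+qz^2)^{D/2}.
\end{equation}

(a) Lemmas \ref{lem:enum} and \ref{lem:loc} and \eqref{eq:mix} give $e^{Z_n}\le e^{-n^\eps}+C\kappa_n$. This is the upper bound.

For the lower bound let $n$ be even, and choose $t$ with $F(t)=1$. We may assume $t\le\pi/4$. Put $q=\sin^2t$ and $\lambda=Dq$. Since $\hat q$ maximizes $x\mapsto x^m(1-x)^{N-m}$, every even $\bd$ satisfies
\[
g_0(\bd)\prod_vw(d_v)\ge\pi_t^{\otimes n}(\bd).
\]
So it is enough to find a set of even sequences, of $\pi_t^{\otimes n}$-probability at least $1/4$, on which $g\ge cg_0$. The even sequences have probability at least $1/2$. If $\lambda\ge n^{-\eps}$, Lemma \ref{lem:iid} therefore provides such a set.

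Suppose $\lambda<n^{-\eps}$. The two sides of \eqref{eq:pgf} agree at $z=1$, so their derivatives agree there, and $\E X=\lambda$. Let $K$ be a large absolute constant. If $n\lambda\le K$, then $w(0)\ge\pi_t(0)\ge1-K/n$, and the empty graph alone has weight at least $c$.

If $n\lambda>K$, take $z=\lambda^{-1/2}$ in \eqref{eq:pgf} to get $\P(X\ge j)\le2\lambda^{j/2}$. Thus $\E X^2\le C\lambda$, and $\max_vd_v\le\lceil4/\eps\rceil$ with probability $1-o(1)$. For $K$ large, Chebyshev's inequality gives $n\lambda/2\le\sum_vd_v\le2n\lambda$ with probability at least $7/8$. For even sequences with these two properties, Theorem \ref{thm:enum}(b) and the comparison \eqref{eq:conf} below give $g\ge cg_0$, again if $K$ is large.

(b) Let $I_n:=\int F^n$. Choose $t_0$ with $F(t_0)=1$, and assume $t_0\le\pi/4$. For $t_0\le t\le t_0+n^{-2}$ we have $F(t)\ge(\cos t/\cos t_0)^D\ge1-C/n$. Hence $I_n\ge cn^{-2}$, and $\nu_n\{F^n<n^{-3}\}\to0$. With \eqref{eq:hyp}, this shows that Lemma \ref{lem:iid} applies to all $t$ outside a set of $\nu_n$-measure $o(1)$.

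For even $\bd$ put $\xi(\bd):=g(\bd)/\tilde g(\bd)$ if $\bd$ is narrow, and $\xi(\bd):=0$ otherwise. Lemma \ref{lem:enum} says that $\xi\le C$. By \eqref{eq:mix} and Lemmas \ref{lem:loc} and \ref{lem:iid},
\begin{align*}
&\sum_{\bd\text{ even}}\Big|g(\bd)\prod_vw(d_v)-\kappa_n\int F(t)^ne^{(1-\rho_t^2)/4}\pi_t^{\otimes n}(\bd)\,dt\Big|\\
&\qquad\le e^{-n^\eps}+\kappa_nI_n\int\sum_{\bd\text{ even}}\pi_t^{\otimes n}(\bd)\,\big|\xi(\bd)-e^{(1-\rho_t^2)/4}\big|\,\nu_n(dt)=o(\kappa_nI_n).
\end{align*}
The two measures compared on the left have total masses $e^{Z_n}$ and $\frac12\kappa_n\int\Lambda_n$. The second mass is at least $c\kappa_nI_n$, by \eqref{eq:hyp} and the bound on $\rho_t$ in Lemma \ref{lem:iid}. So the masses are asymptotically equal, and the normalized measures are within $o(1)$ in total variation. These are the two claims.
\end{proof}

Odd values of $n$ will be handled by isolating the last vertex, which gives
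\begin{equation}\label{eq:odd}
Z_n(p,f)\ge Z_{n-1}(p,f)+f(0)+D\log(1-p).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $p=\beta/n$, $Z_n=Z_n(p,f)$ and $J=J(\beta,f)$.

(a) By Lemma \ref{lem:poi}(c), both $J_n(p,f)$ and $J_{n-1}(p,f)$ tend to $J$. Now apply Theorem \ref{thm:unif}(a), together with \eqref{eq:odd} when $n$ is odd.

(b) Let $S_k$ be the quantity under the supremum in \eqref{eq:crit}. By \eqref{eq:hell} and Lemma \ref{lem:poi}(b),
\[
e^{\Phi(k\sqrt\beta)}\ge cS_k,\qquad
e^{\Phi(x\sqrt\beta)}\le Ce^{-x^2/2}+C\sum_{k\ge1}S_ke^{-(k-x)^2/4}\quad(x\ge0).
\]
So $J<\infty$ exactly when $(S_k)$ is bounded. If $\beta>\beta_c$, the numbers $e^{f(i)}\sqrt{\beta^i/i!}$ grow exponentially along a subsequence, and $(S_k)$ is unbounded. If $\beta<\beta_c$, they decay exponentially. Then $S_k\to0$, and so $\Phi(u)\to-\infty$.

(c) Fix $K\in\N$. A graph with $E(G)\le Kn$ has at least $n/2$ vertices of degree at most $4K$, and at most $5K$ vertices of degree above $D/2$.

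Suppose first that $J$ is finite and not attained. Choose $U$ such that $\sigma_u([0,4K])\le1/4$ for $u\ge U$. Then choose $\delta\in(0,1)$ with $\log(1+\delta)\le J-\max_{[0,U]}\Phi$. The function $\tilde f:=f+\log(1+\delta)1_{[0,4K]}$ satisfies $J(\beta,\tilde f)\le J+\log(1+\delta/4)$. By part (a),
\[
\Q_{n,p,f}(E(G)\le Kn)\le(1+\delta)^{-n/2}e^{Z_n(p,\tilde f)-Z_n}\le\Big(\frac{1+\delta/4}{\sqrt{1+\delta}}\Big)^ne^{o(n)}\to0 .
\]

Now suppose $J=\infty$, so that $Z_n/n\to\infty$. Split the sum defining $F(t)$ into the terms with $i\le D/2$ and those with $i>D/2$. Let $Y_-$ and $Y_+$ be the maxima over $t$ of the two parts. Fatou's lemma and \eqref{eq:hell} give $Y_-\to\infty$. We claim that
\begin{equation}\label{eq:Y}
\log Y_-\le Z_n/D+C,\qquad\log(1+Y_+)\le Z_n/D+C\log n .
\end{equation}
For even $n$ this follows from Theorem \ref{thm:unif}(a). For odd $n$, that theorem and \eqref{eq:odd} give $J_{n-1}(p,f)\le(Z_n+C)/D$. The term of $F(t)$ with index $i<D$ is at most $D/(D-i)$ times the corresponding term for $n-1$ vertices. The last term is at most $e^{f(D)}p^{D/2}$, and this is at most $e^{Z_n/n}$ because of the complete graph. This proves \eqref{eq:Y}.

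Let $\tilde f(i):=f(i)+1_{\{i\le4K\}}\log Y_--1_{\{i>D/2\}}\log(1+Y_+)$. Then $J_n(p,\tilde f)\le\log Y_-+C$, with $C$ depending on $K$. Theorem \ref{thm:unif}(a) and \eqref{eq:Y} give
\begin{align*}
\log\Q_{n,p,f}(E(G)\le Kn)&\le-\frac n2\log Y_-+5K\log(1+Y_+)+Z_n(p,\tilde f)-Z_n\\
&\le-\Big(\frac12-o(1)\Big)Z_n+Cn,
\end{align*}
which tends to $-\infty$.

(d) Here $\phi$ is entire, and $\Phi$ is analytic and non-constant on $[0,\infty)$, with $\Phi'(0)>0$. Choose $U,\delta>0$ such that $\Phi\le J-\delta$ on $[U,\infty)$. The maximizers lie in $(0,U)$, and by analyticity there are finitely many, each of finite even order. The mean of $\sigma_u$ is $u^2/\beta+u\Phi'(u)$, which equals $\lambda_j$ at $u_j$.

Change variables to $u=\sqrt{\beta D}\sin t$, and put $q=\sin^2t$ and $\lambda=Dq=u^2/\beta$. By Lemma \ref{lem:poi}(c) and \eqref{eq:hell}, $F(t)^n\le e^{n(J-\delta/2)}$ when $u\ge U$. For $u\le U$ and $i\le\log^2n$, Taylor expansion gives
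\begin{align*}
b_q(i)&=P_\lambda(i)\Big\{1+\frac{i-(i-\lambda)^2}{2n}+O(n^{-3/2})\Big\},\\
b_p(i)&=P_\beta(i)\Big\{1+\frac{2\beta-i-(i-\beta)^2}{2n}+O(n^{-3/2})\Big\}.
\end{align*}
The terms with $i>\log^2n$ contribute $O(n^{-2})$ to both $F(t)$ and $e^{\Phi(u)}$, even after multiplication by any fixed power of $i$. This follows from Lemma \ref{lem:poi}(c) and $\phi(3U)<\infty$. Therefore, uniformly for $u\le U$,
\begin{equation}\label{eq:exp}
n\log F(t)=n\Phi(u)+R(u)+o(1),\qquad
R(u):=\frac14\sum_i\sigma_u(i)\big\{2\beta-(i-\lambda)^2-(i-\beta)^2\big\},
\end{equation}
and
\begin{equation}\label{eq:close}
\pi_t\le2\sigma_u,\qquad\sum_i(1+i)^2|\pi_t(i)-\sigma_u(i)|=O(1/n).
\end{equation}
The function $R$ is continuous, and $4R(u_j)=2\beta-2v_j-(\lambda_j-\beta)^2$.

It follows that $\nu_n$ concentrates, in the variable $u$, near the points $u_j$. Near these points $r_t^n\to0$ uniformly, because $\sigma_u(0)$ and $\sigma_u(1)$ are bounded below. Also $\rho_t\to v_j/\lambda_j$ as $n\to\infty$ and $u\to u_j$. So \eqref{eq:hyp} holds. Since $dt\sim du/\sqrt{\beta n}$, Laplace's method shows that a small neighborhood of $u_j$ contributes
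\[
(1+o(1))\sqrt{\frac n{2\pi\beta}}\;e^{nJ+R(u_j)+(1-v_j^2/\lambda_j^2)/4}\int_\R e^{-nc_jx^{2\ell_j}}dx
\]
to $\frac n{\sqrt{2\pi}}\int\Lambda_n$. The remaining values of $u$ contribute exponentially less, as $\Lambda_n\le3F^n$. The last integral equals $\ell_j^{-1}\Gamma(\frac1{2\ell_j})(nc_j)^{-1/(2\ell_j)}$. Theorem \ref{thm:unif}(b) now gives the expansion of $Z_n$.

The same computation shows that $U_n:=\sqrt{\beta D}\sin T$ converges in law to $u_I$, and that it lies within $O_P(n^{-1/(2\ell)})$ of some $u_j$ with $\ell_j=\ell$. Given $T$, we condition independent variables on an event of probability $\frac12+o_P(1)$. If $\psi$ grows at most exponentially, then $\sigma_u[\psi^2]$ is bounded on $[0,U]$. So Chebyshev's inequality and \eqref{eq:close} show that the empirical mean of $\psi$ is $\sigma_{U_n}[\psi]+o_P(1)$. The total variation statement of Theorem \ref{thm:unif}(b) transfers the resulting limit law to $\mu_n^G$.
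\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
By Stirling's formula, $\beta_c(f)=\infty$ if $\gamma<\frac12$, and $\beta_c(f)=0$ if $\gamma>\frac12$. Theorem \ref{thm:main} then gives (a). If $|f(i)|=o(i\log i)$, the first case of (a) applies to every $\theta f$. Otherwise the second case applies to $\theta f$ for some $\theta\in\R$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:enum}--\ref{lem:poi}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:enum}]
If $d_*\ge n^{-3\eps}$, then $n^{3\eps}\sqrt{1+d_*}\le2n^{9\eps/2}\sqrt{d_*}$, so Theorem \ref{thm:enum}(a) applies. Uniformity follows by taking a worst sequence for each $n$.

Otherwise we may assume $\bar d<n^{-3\eps}$. Then $\max_vd_v\le2n^{3\eps}$, and so $\sum_vd_v^2\le2n$. Whenever $\sum_vd_v^2=O(n)$, we have
\[
\prod_v\binom D{d_v}\asymp\frac{D^{2m}}{\prod_vd_v!},\qquad
\hat q^{\,m}\asymp\frac{(2m)^m}{D^{2m}},\qquad(1-\hat q)^{N-m}\asymp e^{-m}.
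\]
Since $(2m-1)!!\asymp(2m/e)^m$, in that range
\begin{equation}\label{eq:conf}
g_0(\bd)\asymp\frac{(2m-1)!!}{\prod_vd_v!}.
\end{equation}
The right side is at least $g(\bd)$, because each graph arises from $\prod_vd_v!$ pairings of half-edges.
\end{proof}

Put $\tau(i):=\arcsin\sqrt{i/D}$. Keeping one term of $F(\tau(i))\le1$ gives $\binom Diw(i)\chi_{\tau(i)}(i)\le1$. Now $\binom Di\chi_{\tau(i)}(i)^2=b_{i/D}(i)$. This is at least $1/n$, since $i$ is the mode of $b_{i/D}$, and at least $1/e$ if $i\in\{1,D-1\}$. Hence
\begin{equation}\label{eq:w}
w(i)\le n\chi_{\tau(i)}(i)\quad(0\le i\le D),\qquad
w(i)\le\Big\{\binom Dib_{i/D}(i)\Big\}^{-1/2}\le\frac2{\sqrt n}\quad(0<i<D).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Regard $M$ as a function of two of its arguments $x,y$. Let $\sum_i\gamma_iz^i$ be the product of $\cos t+z\sin t$ over the other $D-2$ arguments $t$, and put $a_j:=\sum_iw(i+j)\gamma_i$ for $j=0,1,2$. Then
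\[
M=\frac{a_0+a_2}2\cos(x-y)+\frac{a_0-a_2}2\cos(x+y)+a_1\sin(x+y).
\]
Replacing both $x$ and $y$ by their average therefore increases $M$ by
\begin{equation}\label{eq:gain}
\tfrac12(a_0+a_2)\big(1-\cos(x-y)\big)\ge\tfrac16(a_0+a_2)(x-y)^2\ge0 .
\end{equation}
In particular, a maximizer of $M$ with the least sum of squares has all coordinates equal. So $M\le1$.

We next bound $a_1$. The sequence $(\gamma_i)$ is log-concave without internal zeros, being a convolution of nonnegative sequences of length two. Let $l$ be a mode. For $i<l$ we have $\gamma_i\le\gamma_{i+1}$, so these terms of $a_1$ add up to at most $a_0$. For $i>l$ we have $\gamma_i\le\gamma_{i-1}$, so these add up to at most $a_2$.

The remaining term is $w(l+1)\gamma_l$. If $\max(\gamma_{l-1},\gamma_{l+1})\ge\gamma_l/5$, it is at most $5(a_0+a_2)$. If not, log-concavity gives $\sum_{i\ne l}\gamma_i\le\gamma_l/2$. The polynomial $\sum_i\gamma_iz^i$ has modulus $1$ at $z=\sqrt{-1}$, so in this case $\gamma_l\le2$. As $0<l+1<D$, \eqref{eq:w} then gives $w(l+1)\gamma_l\le4/\sqrt n$. In both cases
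\[
M\le a_0+a_1+a_2\le7(a_0+a_2)+4/\sqrt n .
\]
Thus $M\ge1/2$ implies $a_0+a_2\ge1/15$.

Suppose $M(t_1,\dots,t_k,s,\dots,s)\ge1/2$. Average each $t_j$ in turn with a different copy of $s$. By \eqref{eq:gain}, $M$ stays at least $1/2$, and step $j$ increases it by at least $(t_j-s)^2/90$. The final value is at most $1$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
For a graphical sequence $\bd$ put $t_v:=\tau(d_v)$, let $\bar t$ be the average of the $t_v$, and put $y_v:=\sqrt n\,|t_v-\bar t|$. By complementation it suffices to bound the weight of the graphs which are not narrow and have $\bar t\le\pi/4$ by $\frac12e^{-n^\eps}$.

\emph{Step 1: most degrees are close to each other.} We compare with a graph having independent edges, as is standard for given degrees (see \cite{BH}). Let $\P_\bd$ include each edge $uv$ independently with probability
\[
p_{uv}:=\frac{\sin t_u\sin t_v}{\cos(t_u-t_v)} .
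\]
The denominator is positive, since no graph has both a degree $0$ and a degree $D$. The odds of $p_{uv}$ are $\tan t_u\tan t_v$, so $p_{uv}$ lies between $d_u/D$ and $d_v/D$. By \eqref{eq:w} and $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, each $G$ with degree sequence $\bd$ satisfies
\begin{equation}\label{eq:dom}
W(G)\le n^n\prod_v\chi_{t_v}(d_v)=n^n\,\P_\bd(G)\prod_{u<v}\cos(t_u-t_v)\le n^n\,\P_\bd(G)\,e^{-\frac12\sum_vy_v^2}.
\end{equation}
There are at most $n^n$ sequences. So those with $\sum_vy_v^2>6n\log n$ carry total weight at most $n^{-n}$.

Fix $\bd$ with $\sum_vy_v^2\le6n\log n$. Let $O:=\{v:y_v>n^\eps\}$, let $B$ be its complement, and put $k:=|O|$. Then $k\le k_0:=6n^{1-2\eps}\log n$. Put $\lambda:=D\sin^2\bar t$ and $\zeta:=\sqrt{1+\lambda}$. From $|\sqrt{d_v}-\sqrt\lambda|\le y_v$ we get $|d_v-\lambda|\le2\zeta y_v+y_v^2$, and so
\begin{equation}\label{eq:dev}
\max_{v\in B}|d_v-\lambda|\le3\zeta n^{2\eps},\qquad\sum_{v=1}^n|d_v-\lambda|\le Cn\zeta\log n .
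\end{equation}

\emph{Step 2: the graph induced on $B$ may be assumed narrow.} Let $\sin^2s$, with $s\in[0,\pi/2]$, be the edge density of the induced graph $G[B]$. Consider two properties:
\begin{enumerate}
\item[(i)] $|D\sin^2s-\lambda|\le\zeta\log^2n$;
\item[(ii)] any two degrees of $G[B]$ differ by at most $7\zeta n^{2\eps}$.
\end{enumerate}

By \eqref{eq:dev}, the number of edges of $G[B]$ under $\P_\bd$ has mean $\binom{|B|}2\lambda/D+O(n\zeta\log n)$. Its variance is therefore at most $Cn\zeta^2\log n$. Failure of (i) requires a deviation of at least $\frac14n\zeta\log^2n$ from the mean. By Bernstein's inequality this has probability at most $e^{-cn\log^2n}\le n^{-3n}$. By \eqref{eq:dom}, the graphs with degree sequence $\bd$ which violate (i) have weight at most $n^{-2n}$.

For (ii), let $G$ be uniform among the graphs with degree sequence $\bd$, and fix $u,v\in B$. Let $S$ be the set of other vertices adjacent to exactly one of $u,v$. Condition on $S$ and on all adjacencies except those between $\{u,v\}$ and $S$. The neighbors of $u$ in $S$ then form a uniform subset of size $(|S|+d_u-d_v)/2$. If $X$ of them lie in $B$, the degrees of $u$ and $v$ in $G[B]$ differ by $2X-|S\cap B|$. The conditional mean of this difference has modulus at most $|d_u-d_v|\le6\zeta n^{2\eps}$. Also $|S|\le d_u+d_v\le8\zeta^2n^{2\eps}$. By Hoeffding's inequality for sampling without replacement \cite{Ho}, a deviation of $\zeta n^{2\eps}$ from the mean has probability at most $2\exp(-n^{2\eps}/16)$. A union bound shows that at least half of the graphs with degree sequence $\bd$ satisfy (ii).

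All graphs with degree sequence $\bd$ have the same weight. So their total weight is at most $2n^{-2n}$ plus twice the weight of those satisfying both (i) and (ii).

Suppose that both properties hold. Treating $\lambda\ge1$ and $\lambda<1$ separately, (i) gives $|\sqrt D\sin s-\sqrt\lambda|\le2\log^2n$. As $\bar t\le\pi/4$, we get $s\le\pi/3$ and $|s-\bar t|\le Cn^{-1/2}\log^2n$. Hence
\begin{equation}\label{eq:far}
|t_o-s|\ge\tfrac12n^{\eps-1/2}\qquad\text{for all }o\in O .
\end{equation}
We also get $\zeta\le C\log^2n\,\sqrt{1+d_*'}$, where $d_*'$ is the quantity $d_*$ for $G[B]$. By (ii), $G[B]$ is therefore narrow as a graph on $|B|=(1-o(1))n$ vertices. In particular, $k\ge1$ if $G$ is not narrow.

\emph{Step 3: each vertex of $O$ is costly.} Fix a set $O$ of size $k\in[1,k_0]$, the degrees of its vertices, and the number of edges inside its complement $B$, in such a way that \eqref{eq:far} holds. For given $k$ there are at most $n^{2k+2}$ choices, and they determine $s$ and $(t_o)_{o\in O}$. We bound the weight of the graphs with these data for which $G[B]$ is narrow.

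Such a graph consists of $G[B]$ and the graph $H$ of edges meeting $O$. By Lemma \ref{lem:enum} and $\tilde g\le Cg_0$, the number of admissible $G[B]$ with a given degree sequence $\bd'$ is at most
\[
C\prod_{v\in B}\binom{D-k}{d_v'}(\sin s)^{d_v'}(\cos s)^{D-k-d_v'}.
\]
Apply \eqref{eq:w} at the vertices of $O$, and then drop all restrictions on $\bd'$ and on the degrees of $H$. The weight is at most
\[
Cn^k\sum_H\prod_{o\in O}\chi_{t_o}(d_o(H))\prod_{v\in B}\Big\{\sum_{j=0}^{D-k}\binom{D-k}j(\sin s)^j(\cos s)^{D-k-j}\,w(j+d_v(H))\Big\}.
\]
In this sum a pair $oo'$ inside $O$ contributes $\sin t_o\sin t_{o'}$ if it is present and $\cos t_o\cos t_{o'}$ if it is absent. A pair $ov$ with $v\in B$ contributes $\sin t_o$ or $\cos t_o$ in the same way. The sum therefore factorizes over the pairs inside $O$ and the vertices of $B$, and the bound equals
\[
Cn^k\prod_{o<o'}\cos(t_o-t_{o'})\cdot M\big((t_o)_{o\in O},s,\dots,s\big)^{n-k}.
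\]
By Lemma \ref{lem:stab} and \eqref{eq:far}, this is at most $Cn^k(2^{-n/2}+e^{-ckn^{2\eps}})$.

Combining the three steps, the weight to be bounded is at most
\[
3n^{-n}+C\sum_{1\le k\le k_0}n^{3k+2}\big(2^{-n/2}+e^{-ckn^{2\eps}}\big).
\]
Since $k_0\log n=o(n)$, this is less than $\frac12e^{-n^\eps}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iid}]
Assume $t\le\pi/4$. Put $\lambda:=D\sin^2t$ and $\zeta:=\sqrt{1+\lambda}$, so that $\zeta^2\le2n^\eps\lambda$. Let $X$ have law $\pi_t$, and put $Y:=(X-\lambda)/\zeta$. For $|h|\le1$, \eqref{eq:pgf} with $z=e^{h/\zeta}$ gives
\[
\log\E e^{hY}\le\frac{3\log n}n+\frac\lambda2\Big(e^{2h/\zeta}-1-\frac{2h}\zeta\Big)\le\frac{3\log n}n+\frac{3\lambda h^2}{\zeta^2}.
\]
Taking $h=\pm1$ gives $\E\cosh Y\le1+C\lambda/\zeta^2$. Hence $\E e^{|Y|}\le C$ and $\E(X-\lambda)^2\le C\lambda$, and so $\rho_t\le C$. Taking $h=\pm n^{-1/2}$ and using Jensen's inequality gives $|\E Y|\le Cn^{-1/2}\log n$.

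By Markov's and Chebyshev's inequalities, with probability $1-o(1)$ the sample satisfies
\[
\max_v|d_v-\lambda|\le2\zeta\log n,\qquad|\bar d-\lambda|\le\zeta n^{-1/3},\qquad
\Big|\frac1n\sum_v(d_v-\bar d)^2-\operatorname{Var}X\Big|\le\zeta^2n^{-1/3}.
\]
On this event $\bar d=\lambda(1+O(n^{\eps-1/3}))$, the sample is narrow, $d_*\ge n^{-3\eps}$, and $\hat\rho=\rho_t+O(n^{\eps-1/3})$. Lemma \ref{lem:enum} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poi}]
(a) We have $b_q(i)=P_{Dq}(i)P_{D(1-q)}(D-i)/P_D(D)$, and $P_\lambda(j)\le P_j(j)$ for all $\lambda$. Take $\omega_i:=P_{D-i}(D-i)/P_D(D)$ and use Stirling's formula.

(b) Write $P_\lambda(i)=P_i(i)e^{-H}$ with $H:=i\log(i/\lambda)-i+\lambda$. We have $P_i(i)\asymp(1+i)^{-1/2}$. The inequality $\log x\le x-1$, applied to $\sqrt{\lambda/i}$ and to $i/\lambda$, gives
\[
(\sqrt i-\sqrt\lambda)^2\le H\le(i-\lambda)^2/\lambda .
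\]
This proves the two bounds. The upper one shows that the sum is bounded, and that its terms with $|\sqrt i-\sqrt\lambda|>K$ are uniformly negligible as $K\to\infty$. By the local central limit theorem, the sum tends to $(2\pi)^{-1/4}\int_\R e^{-x^2/4}dx=(8\pi)^{1/4}$.

(c) We have
\[
\frac{b_p(i)}{P_\beta(i)}=e^\beta(1-p)^D\Big(\frac{Dp}{\beta(1-p)}\Big)^i\prod_{j<i}\Big(1-\frac jD\Big)\le\exp\Big\{\frac{C(1+i)}n-\frac{i(i-1)}{2D}\Big\}.
\]
This is at most $1+o(1)$ for $i\le n^{2/3}$, and at most $e^{-cn^{1/3}}$ for larger $i$. Together with (a), this proves the first claim. By \eqref{eq:hell} it follows that $\limsup J_n\le J$. Conversely, fix $u$ and take $\sin^2t=u^2/(\beta D)$. Fatou's lemma gives $\liminf F(t)\ge e^{\Phi(u)}$, and so $\liminf J_n\ge J$.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:est} and Proposition \ref{prop:window}}

\begin{proof}[Proof of Corollary \ref{cor:est}]
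By Theorem \ref{thm:unif}(b) we may work with the mixture used in the proof of Theorem \ref{thm:main}(d). Chebyshev's inequality and \eqref{eq:close} give
\[
\frac{h_i}n=\sigma_{U_n}(i)+O_P(n^{-1/2}),\qquad
\bar d=\frac{U_n^2}\beta+U_n\Phi'(U_n)+O_P(n^{-1/2}).
\]
Since $U_n$ is within $O_P(n^{-1/(2\ell)})$ of a maximizer of order $2\ell$, we have $\Phi'(U_n)=O_P(n^{-1+1/(2\ell)})=O_P(n^{-1/2})$. Now take logarithms, and use $i!\,\sigma_u(i)/\sigma_u(0)=e^{f(i)-f(0)}u^i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
With $\beta_n:=Dp/(1-p)$ and $q=\sin^2t$,
\[
F(t)=(1-p)^{D/2}\sum_{i=0}^Dy_n(i)\frac{\sqrt{b_q(i)}}{(1+i)^{1/4}},\qquad
y_n(i):=(1+i)^\alpha\prod_{0\le j<i}\sqrt{\beta_n\Big(1-\frac jD\Big)} .
\]

In case (a), let $y(x):=x^\alpha e^{sx/2-x^2/4}$. Its maximum is $e^{L(s)}$, attained at $x_s:=(s+\sqrt{s^2+8\alpha})/2$. Both $n^{-\alpha/2}y_n(i)$ and $n^{-\alpha/2}y_n(i)\sqrt{\omega_i}$ equal $y(i/\sqrt n)+o(1)$, uniformly in $i$. For $i=O(\sqrt n)$ this is a Taylor expansion, and for larger $i$ it follows from $\prod_{j<i}(1-j/D)\le e^{-i(i-1)/(2D)}$. So Lemma \ref{lem:poi}(a),(b) give, uniformly in $q$,
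\[
n^{-\alpha/2}F(t)\le e^{-1/2}\sum_iy(i/\sqrt n)\frac{\sqrt{P_{Dq}(i)}}{(1+i)^{1/4}}+o(1).
\]
The sum is $o(1)$ if $Dq$ stays bounded, since $y(0)=0$. It is at most $(8\pi)^{1/4}e^{L(s)}+o(1)$ if $Dq\to\infty$. For $Dq=x_s\sqrt n$, the local central limit theorem for $b_q$ gives the matching lower bound on $F(t)$. Thus
\[
J_n(p,f)=\tfrac\alpha2\log n+L(s)+\tfrac14\log(8\pi)-\tfrac12+o(1).
\]

In case (b), the bounds $1/n\le\max_qb_q(i)\le1$ give
\[
J_n(p,f)=\max_i\log y_n(i)+O(\log n)=\frac n2\int_0^{1-1/\beta}\log\big(\beta(1-x)\big)\,dx+o(n),
\]
and the integral equals $\log\beta-1+1/\beta$.

In both cases the hypothesis on $p$ remains true with $n-1$ in place of $n$. The formulas for $Z_n$ therefore follow from Theorem \ref{thm:unif}(a) and \eqref{eq:odd}.

Finally, define $p'$ by $p'/(1-p')=e^hp/(1-p)$. Then
\[
\log\E e^{hE(G)}=Z_n(p',f)-Z_n(p,f)+N\log\frac{1-p}{1-p'} .
\]
In case (a) take $h=z/\sqrt n$ with $z$ fixed. The right side is $n\{L(s+z)-L(s)+o(1)\}$. Chernoff's bound for small $z$ of either sign gives $E(G)/n^{3/2}\to L'(s)=x_s/2$ in probability. In case (b) take $h$ small and fixed. The same argument shows that $E(G)/N$ converges to the derivative of $\log\beta-1+1/\beta$ with respect to $\log\beta$, which is $1-1/\beta$.
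\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7 (1938).

\bibitem{BH} A. Barvinok and J. A. Hartigan. The number of graphs and a random graph with a given degree sequence. \emph{Random Structures Algorithms} 42 (2013).

\bibitem{BC} E. A. Bender and E. R. Canfield. The asymptotic number of labeled graphs with given degree sequences. \emph{J. Combin. Theory Ser. A} 24 (1978).

\bibitem{CD} S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. \emph{Ann. Statist.} 41 (2013).

\bibitem{GJ} G. Grimmett and S. Janson. Random graphs with forbidden vertex degrees. \emph{Random Structures Algorithms} 37 (2010). arXiv:0712.0270.

\bibitem{H} M. S. Handcock. Assessing degeneracy in statistical models of social networks. Working Paper 39, CSSS, University of Washington (2003).

\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963).

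\bibitem{LW} A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. \emph{J. Eur. Math. Soc.} 26 (2024). Numbering as in arXiv:1702.08373.

\bibitem{LLL} H.-L. Liu, S.-H. Liu and D. Lu. Large deviations and fluctuations in the sparse edge--two-star--triangle exponential random graph model. arXiv:2612.21916 (2026).

\bibitem{McK} B. D. McKay. Asymptotics for symmetric 0-1 matrices with prescribed row sums. \emph{Ars Combin.} 19A (1985).

\bibitem{MW90} B. D. McKay and N. C. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. \emph{European J. Combin.} 11 (1990).

\bibitem{MW91} B. D. McKay and N. C. Wormald. Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. \emph{Combinatorica} 11 (1991).

\bibitem{MW97} B. D. McKay and N. C. Wormald. The degree sequence of a random graph. I. The models. \emph{Random Structures Algorithms} 11 (1997).

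\bibitem{Muk} S. Mukherjee. Degeneracy in sparse ERGMs with functions of degrees as sufficient statistics. \emph{Bernoulli} 26 (2020). Statements and numbering as in arXiv:1310.4160.

\bibitem{PDFV} G. Palla, I. Der\'enyi, I. Farkas and T. Vicsek. Statistical mechanics of topological phase transitions in networks. \emph{Phys. Rev. E} 69, 046117 (2004).

\bibitem{SPRH} T. A. B. Snijders, P. E. Pattison, G. L. Robins and M. S. Handcock. New specifications for exponential random graph models. \emph{Sociol. Methodol.} 36 (2006).

\bibitem{So} B. S\"oderberg. Random Feynman graphs. arXiv:cond-mat/0503392 (2005).

\end{thebibliography}

\end{document}
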